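# A Short Proof of the Sample Complexity of Multi-Class Omniprediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

An omnipredictor is one forecast of the label that can be turned into a competitive decision under every loss in a class. Rivkin, Okoroafor, and Kim [ROK26] recently determined the cost of learning one for $K$ labels and all bounded Lipschitz losses. Apart from the usual term for the hypothesis class, it is

$$\widetilde\Theta_K\big(\varepsilon^{-\max\{K-1,(K+2)/2\}}\big)$$

samples. We give a short proof of both directions. For the upper bound, we summarize each loss by its values on a net and by the heights at which fixed paraboloids touch its Bayes risk. One betting procedure then handles all summaries at all accuracies. No entropy theorem for convex functions is needed. For the lower bound, each of the two exponents comes from a loss given by a one-line formula.

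## 1 Introduction

Omniprediction [Gop+22] asks for a model that is trained once and then used under many losses. The model forecasts a distribution $p(x)$ over $K$ labels. A user with loss $\ell$ takes the action $\mathrm{BR}_\ell(p(x))$ that would be best if the forecast were correct.

**Definition 1.1 (Omnipredictor).** A predictor $p$ is an $(\mathcal L,\mathcal H,\varepsilon)$-omnipredictor for a distribution $\mathcal D$ if

$$\mathrm{OmniReg}_{\mathcal L,\mathcal H}(p):=\sup_{\ell\in\mathcal L,\,h\in\mathcal H}\ \mathbb E_{(x,y)\sim\mathcal D}\big[\ell(\mathrm{BR}_\ell(p(x)),y)-\ell(h(x),y)\big]\le\varepsilon .$$

With two labels, serving the class $\mathcal L_{\rm Lip}$ of all bounded Lipschitz losses costs about $\varepsilon^{-2}$ samples, as a single loss does [OKK25]. With $K$ labels, Hu, Tian, and Yang [HTY26] obtained the exponent $K+1$ for generalized linear models. Rivkin, Okoroafor, and Kim [ROK26] then found the exact exponent for $\mathcal L_{\rm Lip}$:

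$$\alpha:=\max\{K-1,\ (K+2)/2\}.$$

**Our Question.** The argument of [ROK26], the only one we know of, has many parts. Its upper bound couples two multi-level online learners and relies on Bronshtein's entropy theorem. Its lower bound prescribes losses on finite sets of actions and then extends them to the simplex. We ask how much of this the theorem needs.

### 1.1 Main Results

We reprove the main theorem of [ROK26], which is Theorem 1.2 there, stated formally as their Theorems 3.1, 3.18 and 4.3.

**Theorem 1.2 (Sample Complexity of Lipschitz Omniprediction, Informal).** *Let $K\ge2$. For every class $\mathcal H$ of hypotheses $\mathcal X\to\Delta_K$, an $(\mathcal L_{\rm Lip},\mathcal H,\varepsilon)$-omnipredictor can be learned from*

$$\widetilde O_K\Big(\varepsilon^{-\alpha}+\frac{\mathrm{fat}_{c_K\varepsilon}(\mathcal H)}{\varepsilon^2}\Big)$$

*samples. For small $\varepsilon$, every learner needs $\Omega_K(\varepsilon^{-\alpha})$ samples, even if $\mathcal H$ contains only the identity map on $\Delta_K$.*

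The formal statements are Theorems 3.1, 3.2 and 4.1. The upper bound holds with high probability and in expectation. The lower bound holds for randomized predictors, both in expectation and at confidence $2/3$. We do not revisit the other results of [ROK26], such as those on proper losses.

**Our contributions.** We keep the outline of [ROK26]: smooth the forecast, approximate at many scales, and hide signs for the lower bound. We replace three of its components.

- *One elementary cover.* The original proof builds separate covers for decision weights and hypothesis tests. The first uses Bronshtein's theorem [Bro76], transferred from the cube to the simplex. We use one explicit table of numbers per loss, for every $K$. Completing a square takes the place of Bronshtein's theorem (Lemma 3.5).
- *One learning lemma.* The original proof runs exponential weights at every scale of both covers and combines the learners. It passes to the population by sequential symmetrization or by level-by-level confidence bounds. We use one wealth process, with an Occam-type population guarantee (Lemma 3.4).
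- *Explicit hard losses.* The original loss for the exponent $(K+2)/2$ needs decoy actions, an extension to the simplex, and a proof that the added actions are dominated. Formula (4.4) needs none of these. Neither of our lower bounds uses an extension theorem or mutual information.

**Organization of Manuscript.** Section 2 fixes notation. Sections 3 and 4 prove the upper and lower bounds. Appendix A, which Theorem 1.2 does not need, recovers the exact logarithmic factors of [ROK26].

### 1.2 Technical Overview of Contributions

#### 1.2.1 The algorithm

We add noise of width $r\asymp\varepsilon$ to the forecast. The regret for a loss and a hypothesis is then at most the correlation of the residual with one test function, up to $O_K(r)$. The test involves only the loss of the hypothesis and the increments of the Bayes risk over steps of length $r$.

To know the test to accuracy $u$, we need these increments to accuracy $ru$. Call the direction of the step $t$ and the other $K-2$ coordinates $v$. We lower the surface $st+\|v-z\|^2$ onto the graph of the Bayes risk and record the height at which it touches. It suffices to let $s$ range over a grid of mesh $u$, and $z$ over a grid of mesh about $\sqrt{ru}$. This takes about

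$$m_u=u^{-1}(ru)^{-(K-2)/2}$$

numbers. Chaining charges about $u^2m_u/r^2$ samples for scale $u$. That is $r^{-(K+2)/2}$ at $u=1$ and $r^{-(K-1)}$ at $u=r$, which accounts for the two exponents.

#### 1.2.2 Lower bounds

Each context carries a hidden sign, which says whether label $0$ or label $1$ is more likely. A sum of bumps encodes the signs in a Lipschitz function of the action. The first loss hides this function in the label-dependent part of the loss, and the second hides it in the label-independent part. In both cases the identity hypothesis is optimal at every context, and a forecast of the wrong sign costs $10\varepsilon$.

### 1.3 Related Works

**Multi-class omniprediction.** The following ideas come from [ROK26] and are reproved here:

- training against smoothed decision weights, with chaining and a fixed-point prediction rule;
- keeping $O(1/u)$ supporting slopes along one coordinate (Step 2 of Lemma 3.5);
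- the reduction to finite hypothesis classes;
- both families of hard distributions, and the squared form of the first hard loss.

Bounding regret by residual correlations is the Loss OI method [Gop+23]. For the one-sided form that we use, see [FP26; LLR26].

**Defensive forecasting.** Choosing forecasts that keep a bettor's wealth from growing is defensive forecasting [VNTS05]. Our update is the Prod rule [CMS07] with one rate per test, as in [GSE14]. Martingale online-to-batch conversions for calibration appear in [Gup+22]. For chaining see [Dud67], and [GG15] for an online version.

**Approximating concave functions.** Step 1 of Lemma 3.5 adapts Dudley's method for approximating convex bodies [Dud74], phrased through the Moreau envelope. Balázs, György, and Szepesvári [BGS15] obtain a related approximation of convex functions by maxima of affine functions.

## 2 Preliminaries

**Prediction model.** The labels are $\mathcal Y=\{0,\dots,K-1\}$. The probability simplex $\Delta_K\subset\mathbb R^K$ has vertices $e_y$. Forecasts and actions both lie in $\Delta_K$. A predictor may use fresh randomness on each call, and $\mathrm{OmniReg}$ averages over it.

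The class $\mathcal L_{\rm Lip}$ contains all $\ell:\Delta_K\times\mathcal Y\to[-1,1]$ with $|\ell(a,y)-\ell(a',y)|\le\|a-a'\|$, where $\|\cdot\|$ is the Euclidean norm. The best response $\mathrm{BR}_\ell(p)$ is any measurable choice of a minimizer of $\mathbb E_{y\sim p}\,\ell(a,y)$. All results hold however ties are broken.

Constants $c_K,C_K>0$ depend only on $K$ and may change from line to line. For $u\le1$, the simplex has a $u$-net with at most $C_Ku^{-(K-1)}$ points.

**Fat-shattering dimension.** For $\mathcal F\subseteq[0,1]^{\mathcal X}$, let $\mathrm{fat}_\gamma(\mathcal F)$ be the largest $k$ for which there are points $x_1,\dots,x_k$ and levels $b_1,\dots,b_k$ with the following property: for each $\sigma\in\{\pm1\}^k$, some $g\in\mathcal F$ has $\sigma_i(g(x_i)-b_i)\ge\gamma$ for all $i$. Let $\mathcal H_j$ be the class of $j$th coordinates of members of $\mathcal H$, and put $\mathrm{fat}_\gamma(\mathcal H)=\max_j\mathrm{fat}_\gamma(\mathcal H_j)$. As in [ROK26], infinite classes $\mathcal H_j$ are assumed to satisfy the usual measurability conditions for uniform convergence.

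**Standard tools.** We use Brouwer's fixed-point theorem. We also use Azuma's inequality: martingale differences with $|D_t|\le2$ satisfy $\Pr[\sum_{t\le n}D_t>n\lambda]\le e^{-n\lambda^2/8}$. Two further results enter only in Section 3.6.

**(E)** [MV03, Theorem 1]. There are absolute constants $c,C>0$ with the following property. For every probability measure $\nu$ and $0<\gamma<1$, every $\mathcal F\subseteq[0,1]^{\mathcal X}$ has a cover of radius $\gamma$ in $L_2(\nu)$, hence in $L_1(\nu)$, of size at most $(2/\gamma)^{C\,\mathrm{fat}_{c\gamma}(\mathcal F)}$.

**(U)** Pollard's inequality [GKKW02, Theorem 9.1]. Suppose that $\mathcal G\subseteq[0,1]^{\mathcal X}$ has, under every empirical measure, an $L_1$ cover of size at most $B$ and radius less than $\lambda/8$. Then, on $m$ independent samples, all empirical means over $\mathcal G$ are within $\lambda$ of the true means, except with probability $8Be^{-m\lambda^2/128}$.

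## 3 Upper bounds

### 3.1 Main results

**Theorem 3.1 (Finite classes).** *Let $K\ge2$, $0<\varepsilon,\delta<1$ and $|\mathcal H|=N$. There is a learner that, for every $\mathcal D$, uses*

$$O_K\Big(\varepsilon^{-\alpha}\log^3(2/\varepsilon)+\frac{\log(N/\delta)}{\varepsilon^2}\Big)$$

*samples and returns $p$ with $\mathrm{OmniReg}_{\mathcal L_{\rm Lip},\mathcal H}(p)\le\varepsilon$ with probability at least $1-\delta$.*

**Theorem 3.2 (General classes).** *The same holds for every $\mathcal H$, with $\log(N/\delta)$ replaced by $\mathrm{fat}_{c_K\varepsilon}(\mathcal H)\log(2/\varepsilon)+\log(2/\delta)$.*

The regret never exceeds $2$. Taking $\delta=\varepsilon$ therefore gives expected regret at most $3\varepsilon$, so both theorems also hold in expectation.

### 3.2 Smoothed predictions and regret tests

Let $d=K-1$. In Sections 3.2–3.5 we omit coordinate $0$ from forecasts and label vectors, but not from actions. Thus $e_0=0$, and forecasts lie in $\Sigma=\{q\in[0,1]^d:\sum_jq_j\le1\}$. For every $p\in\mathbb R^d$, define

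$$\Delta\ell(a)=\big(\ell(a,j)-\ell(a,0)\big)_{j=1}^d,\qquad \ell(a;p)=\ell(a,0)+\langle\Delta\ell(a),p\rangle,\qquad f_\ell(p)=\min_a\ell(a;p).$$

On $\Sigma$, the quantity $\ell(a;p)$ is the expected loss and $f_\ell$ is the Bayes risk. Since $\Delta\ell(a)\in[-2,2]^d$, the function $f_\ell$ is concave on all of $\mathbb R^d$ and $2$-Lipschitz in each coordinate.

Fix $r\le1/d$, a power of $1/2$. Given a base forecast $q\in\Sigma$, we report

$$p=(1-dr)q+r\xi,\qquad \xi\sim\mathrm{Unif}[0,1]^d.\tag{3.1}$$

Then $p\in\Sigma$ and $\|p-q\|_1\le2dr$. Define

$$w_\ell(q)=\mathbb E_\xi\,\Delta\ell(\mathrm{BR}_\ell(p)),\qquad \phi_{\ell,h}(x,q)=w_\ell(q)-\Delta\ell(h(x)).$$

**Lemma 3.3 (Regret tests).** *For all $\ell,h,x,y$ and $q$,*

$$\mathbb E_\xi\,\ell(\mathrm{BR}_\ell(p),y)-\ell(h(x),y)\le\langle\phi_{\ell,h}(x,q),e_y-q\rangle+8dr.\tag{3.2}$$

*If $p^{(j)}$ denotes the report (3.1) with $\xi_j$ set to $0$, then*

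$$w_\ell(q)_j=\frac1r\,\mathbb E_\xi\big[f_\ell(p^{(j)}+re_j)-f_\ell(p^{(j)})\big].\tag{3.3}$$

*In particular, $w_\ell$ is continuous.*

*Proof.* Let $a=\mathrm{BR}_\ell(p)$. Since $\ell(a;p)\le\ell(h(x);p)$,

$$\ell(a,y)-\ell(h(x),y)\le\langle\Delta\ell(a)-\Delta\ell(h(x)),\,e_y-p\rangle.$$

Replacing $e_y-p$ by $e_y-q$ costs at most $4\cdot2dr$. Averaging over $\xi$ gives (3.2).

The affine function $\ell(a;\cdot)$ lies above $f_\ell$ and touches it at $p$. So on each line in direction $e_j$, we have $\Delta\ell(\mathrm{BR}_\ell(p))_j=\partial_jf_\ell(p)$ at all but countably many points. Integrating over $\xi_j$ gives (3.3). □

### 3.3 Betting on finitely many tests

Suppose here that $\mathcal X$ is finite. A *test* is a map $\psi:\mathcal X\times\Sigma\to\mathbb R^d$ that is continuous in $q$. Its norm is $\|\psi\|_\infty=\sup_{x,q}\|\psi(x,q)\|_\infty$. Given rules $q_1,\dots,q_n:\mathcal X\to\Sigma$, put

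$$\mathrm{corr}(\psi)=\frac1n\sum_{t=1}^n\mathbb E_{(x,y)\sim\mathcal D}\,\langle\psi(x,q_t(x)),\,e_y-q_t(x)\rangle.$$

This is linear in $\psi$. It is at most $2\|\psi\|_\infty$, because $\|e_y-q\|_1\le2$.

**Lemma 3.4 (Occam bound for tests).** *Let $(\psi_i)$ be a finite list of tests, with weights $\pi_i>0$ of sum at most $1$. From $n$ samples one can construct rules $q_1,\dots,q_n$ such that, with probability at least $1-\delta$, every $i$ satisfies*

$$\mathrm{corr}(\psi_i)\le10\,\|\psi_i\|_\infty\,\eta_i,\qquad\text{where }\ \eta_i=\sqrt{\log(1/(\pi_i\delta))/n}.$$

*Proof.* The claim is trivial if $\psi_i=0$ or $\eta_i>1/2$. Discard such tests and rescale the others to norm $1/2$. Give test $i$ the initial wealth $W_i=\pi_i$. In round $t=1,\dots,n$, do the following.

1. Set $V(x,q)=\sum_iW_i\eta_i\psi_i(x,q)$. For each $x$, let $q_t(x)$ be a fixed point of $q\mapsto\Pi_\Sigma(q+V(x,q))$, where $\Pi_\Sigma$ is Euclidean projection. One exists by Brouwer's theorem.
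2. Read the example $(x_t,y_t)$. Multiply each $W_i$ by $1+\eta_i\rho_{i,t}$, where
$$\rho_{i,t}=\langle\psi_i(x_t,q_t(x_t)),\,e_{y_t}-q_t(x_t)\rangle\in[-1,1].$$

The optimality condition for the projection gives $\langle V(x,q_t(x)),e_y-q_t(x)\rangle\le0$ for all $x,y$. At $(x_t,y_t)$, this inner product is the change in total wealth. Every $W_i$ therefore stays in $(0,1]$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,

$$\sum_t\big(\eta_i\rho_{i,t}-\eta_i^2\big)\le\sum_t\log(1+\eta_i\rho_{i,t})\le\log(1/\pi_i)\le n\eta_i^2 .$$

Hence $\frac1n\sum_t\rho_{i,t}\le2\eta_i$.

The rule $q_t$ depends only on earlier examples, so $\mathrm{corr}(\psi_i)=\frac1n\sum_t\mathbb E[\rho_{i,t}\mid\text{earlier examples}]$. By Azuma's inequality, this exceeds $\frac1n\sum_t\rho_{i,t}+3\eta_i$ with probability at most $e^{-9n\eta_i^2/8}\le\pi_i\delta$. A union bound gives $\mathrm{corr}(\psi_i)\le5\eta_i$ for all $i$, as claimed. □

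### 3.4 Sketching a loss

Fix a scale $u\in U:=\{1,\frac12,\frac14,\dots,r\}$. Define the grids

$$S=u\mathbb Z\cap[-2,2],\qquad Z=\sqrt{ru/d}\;\mathbb Z^{d-1}\cap[-2,3]^{d-1}.$$

Every point of $[-1,2]^{d-1}$ is within distance $\sqrt{ru}$ of $Z$. When $d=1$, the set $Z$ is a single point. Also

$$|S|\,|Z|\le C_Km_u,\qquad m_u:=u^{-1}(ru)^{-(d-1)/2}.$$

Write points of $\mathbb R^d$ as $(t,v)\in\mathbb R\times\mathbb R^{d-1}$. For a function $f$, define its *touching heights* and their envelope by

$$T(s,z)=\sup_{t\in[0,1],\ v\in\mathbb R^{d-1}}\big\{f(t,v)-st-\|v-z\|^2\big\},$$

$$F(t,v)=\min_{s\in S,\ z\in Z}\big\{T(s,z)+st+\|v-z\|^2\big\}.$$

**Lemma 3.5 (Touching heights determine increments).** *Let $f:\mathbb R^d\to\mathbb R$ be concave and $2$-Lipschitz in each coordinate. If $(t,v)$ and $(t+r,v)$ lie in $[0,1]^d$, then*

$$\big|(F-f)(t+r,v)-(F-f)(t,v)\big|\le2ru.$$

*Proof.* Put

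$$H_s(v)=\max_{t\in[0,1]}\{f(t,v)-st\},\qquad G(t,v)=\min_{s\in S}\{H_s(v)+st\}.$$

Each $H_s$ is concave, being a partial maximum of a concave function. It is also $2$-Lipschitz in each coordinate, and $T(s,z)=\sup_v\{H_s(v)-\|v-z\|^2\}$. Fix $v\in[0,1]^{d-1}$. The lemma follows by adding the next two bounds.

*Step 1: $0\le F-G\le ru$.* The lower bound holds because $T(s,z)+\|v-z\|^2\ge H_s(v)$. For the upper bound, fix $s$ and let $g\in[-2,2]^{d-1}$ be a supergradient of $H_s$ at $v$. Choose $z\in Z$ within $\sqrt{ru}$ of $v-g/2$. For every $b\in\mathbb R^{d-1}$,

$$\begin{aligned}H_s(v+b)-\|v+b-z\|^2+\|v-z\|^2&\le H_s(v)+2\langle z-v+g/2,\,b\rangle-\|b\|^2\\&\le H_s(v)+\|z-v+g/2\|^2 .\end{aligned}$$

Taking the supremum over $b$ gives $T(s,z)+\|v-z\|^2\le H_s(v)+ru$. Now add $st$ and minimize over $s$.

*Step 2: $G-f$ is $u$-Lipschitz in $t\in[0,1]$.* Let $t_s$ attain the maximum in $H_s(v)$. Since $f$ is $2$-Lipschitz in $t$, we may take $t_2=0$ and $t_{-2}=1$. Adding the optimality inequalities for $t_s$ and $t_{s+u}$ gives $t_{s+u}\le t_s$. So the intervals $[t_{s+u},t_s]$ tile $[0,1]$.

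On $[0,1]$ we have $f(t,v)\le G(t,v)\le H_s(v)+st$, with equality at $t_s$. Thus the concave functions $f(\cdot,v)$ and $G(\cdot,v)$ both have a supporting line of slope $s$ at $t_s$. On $[t_{s+u},t_s]$, all slopes of both functions therefore lie in $[s,s+u]$. □

The *$u$-sketch* of a loss $\ell\in\mathcal L_{\rm Lip}$ is the following table.

- **(a)** The values $\ell(a,y)$, for $a$ in a fixed $u$-net of $\Delta_K$ and $y\in\mathcal Y$, rounded down to multiples of $u$.
- **(b)** The touching heights of $f_\ell$ on $S\times Z$, with each of the $d$ coordinates in turn as $t$, rounded down to multiples of $ru$.

Let $M_u$ be the number of distinct $u$-sketches.

**Lemma 3.6 (Sketches determine tests).** *We have $\log M_u\le C_Km_u\log(2/r)$. If $\ell$ and $\ell'$ have the same $u$-sketch, then $\|\phi_{\ell,h}-\phi_{\ell',h}\|_\infty\le12u$ for every $h$.*

*Proof.* Since $r\le u$, we have $u^{-d}\le m_u$, so the table has at most $C_Km_u$ entries. The bound $|f_\ell(p)|\le1+2\|p\|_1$ gives $|T(s,z)|\le C_K$. Each entry thus takes at most $C_K/r^2$ values, which proves the count.

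Suppose the sketches agree. By part (a) and the Lipschitz property, $|\ell-\ell'|\le3u$ everywhere. Hence $\|\Delta\ell-\Delta\ell'\|_\infty\le6u$.

By part (b), in each coordinate direction the envelopes of $f_\ell$ and $f_{\ell'}$ differ by at most $ru$, so their increments differ by at most $2ru$. Applying Lemma 3.5 to both losses shows that the increments in (3.3) differ by at most $6ru$. Hence $\|w_\ell-w_{\ell'}\|_\infty\le6u$. □

### 3.5 Learning from successive sketches

*Proof of Theorem 3.1.* Round the values of all hypotheses to an $r$-net of $\Delta_K$. This changes every regret by at most $r$. Then merge contexts on which all rounded hypotheses agree. We may therefore assume that $\mathcal X$ is finite.

For each $u\in U$, choose one loss for each $u$-sketch. Write $\ell_u$ for the chosen loss that has the same $u$-sketch as $\ell$. Let $\ell_2$ be the zero loss, whose tests vanish. Then

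$$\phi_{\ell,h}=(\phi_{\ell,h}-\phi_{\ell_r,h})+\sum_{u\in U}(\phi_{\ell_u,h}-\phi_{\ell_{2u},h}).\tag{3.4}$$

By Lemma 3.6, the first term has norm at most $12r$, and the term of index $u$ has norm at most $36u$. (For $u=1$, its norm is at most $4$.) Let $\Psi_u$ be the set of terms of index $u$ as $\ell$ and $h$ vary. The same lemma gives

$$\log|\Psi_u|\le\log N+C_Km_u\log(2/r).$$

Apply Lemma 3.4 to all these tests, giving each member of $\Psi_u$ the weight $u/(2|\Psi_u|)$. The weights sum to at most $1$. The output predictor, on input $x$, draws $t$ uniformly from $\{1,\dots,n\}$ and reports (3.1) with $q=q_t(x)$.

Combine (3.2), (3.4) and the linearity of $\mathrm{corr}$. With probability at least $1-\delta$,

$$\begin{aligned}\mathrm{OmniReg}_{\mathcal L_{\rm Lip},\mathcal H}(p)&\le8dr+24r+\sum_{u\in U}360\,u\sqrt{\frac{\log(2|\Psi_u|/(u\delta))}{n}}\\&\le C_K\Bigg(r+\sqrt{\frac{\log(N/\delta)}{n}}+\sqrt{\frac{\log(2/r)}{n}}\ \sum_{u\in U}\sqrt{u^2m_u}\Bigg).\end{aligned}\tag{3.5}$$

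The quantity

$$u^2m_u=r^{-(K-2)/2}\,u^{(4-K)/2}\tag{3.6}$$

is monotone in $u$. It equals $r^{2-(K+2)/2}$ at $u=1$ and $r^{2-(K-1)}$ at $u=r$, so it is at most $r^{2-\alpha}$ throughout. There are $\log_2(2/r)$ scales. Hence (3.5) is at most $C_Kr$ once

$$n\ge r^{-\alpha}\log^3(2/r)+r^{-2}\log(N/\delta).$$

Finally, take $r$ to be the largest power of $1/2$ below $c_K\varepsilon$, for a small enough $c_K$. □

### 3.6 Infinite hypothesis classes

*Proof of Theorem 3.2.* Let $\gamma=\varepsilon/(52K)$ and $B=(2/\gamma)^{C\,\mathrm{fat}_{c\gamma}(\mathcal H)}$. Draw $m=\lceil\gamma^{-2}\log(16KB^2/\delta)\rceil$ contexts.

By (E), each $\mathcal H_j$ has an empirical $L_1$ cover of radius $\gamma$ and size at most $B$. Group the hypotheses by their $K$ nearest centers, and let $\widehat{\mathcal H}$ contain one hypothesis from each group. Then $|\widehat{\mathcal H}|\le B^K$. Each $h\in\mathcal H$ has a representative $h'$ such that, for every $j$, the empirical mean of $|h_j-h'_j|$ is at most $2\gamma$.

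Under any empirical measure, pairs of centers cover $\{|g-g'|:g,g'\in\mathcal H_j\}$ at radius $2\gamma$, and there are at most $B^2$ pairs. Apply (U) with $\lambda=24\gamma$ to these $K$ classes. With probability at least $1-\delta/2$, every $h$ then satisfies

$$\mathbb E\|h(x)-h'(x)\|\le26K\gamma=\varepsilon/2 .$$

On this event, replacing $h$ by $h'$ changes every expected loss by at most $\varepsilon/2$. Apply Theorem 3.1 to $\widehat{\mathcal H}$ on fresh samples, with parameters $\varepsilon/2$ and $\delta/2$. Both sample sizes are within the stated bound. □

## 4 Lower bounds by hiding signs

Vectors again have all $K$ coordinates. Let $h_{\rm id}(x)=x$ on $\Delta_K$, and write $\mathrm{OmniReg}$ for $\mathrm{OmniReg}_{\mathcal L_{\rm Lip},\{h_{\rm id}\}}$.

**Theorem 4.1.** *Let $K\ge2$ and let $\varepsilon>0$ be small enough. There is a finite set $\mathcal X\subset\Delta_K$ with the following property. For every learner that uses $n\le c_K\varepsilon^{-\alpha}$ samples and returns a possibly randomized predictor $p$, some distribution on $\mathcal X\times\mathcal Y$ gives*

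$$\mathbb E[\mathrm{OmniReg}(p)]>\varepsilon\qquad\text{and}\qquad\Pr[\mathrm{OmniReg}(p)>\varepsilon]>1/3.$$

### 4.1 Hidden signs

Write $\tau(a)=a_1-a_0$. Suppose that each context $x$ in a finite set $\mathcal X$ has two candidate label distributions, $P_x^{+}$ and $P_x^{-}$. For $\sigma\in\{\pm1\}^{\mathcal X}$, let $\mathcal D_\sigma$ draw $x$ uniformly and then $y\sim P_x^{\sigma_x}$.

Call a forecast $p$ *wrong at $x$* if $\sigma_x\tau(p)\le0$. For a predictor $p$, let $\mathrm{err}_\sigma(p)$ be the probability that $p(x)$ is wrong at a uniformly random $x$. The next lemma is Assouad's argument [Ass83].

**Lemma 4.2 (From wrong signs to samples).** *Let $0<\kappa\le1$, and suppose that $\sum_y\sqrt{P_x^+(y)P_x^-(y)}\ge1-\kappa$ for all $x$. Suppose also that, under each $\mathcal D_\sigma$, every predictor satisfies*

$$\mathrm{OmniReg}(p)\ge10\varepsilon\cdot\mathrm{err}_\sigma(p).\tag{4.1}$$

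*Then the conclusion of Theorem 4.1 holds whenever $n\le|\mathcal X|/(200\kappa)$.*

*Proof.* Let $\sigma$ and $\sigma'$ differ only at $x$. The affinity $\sum\sqrt{PQ}$ of two distributions multiplies under products. So the two laws of the sample have affinity

$$A\ge(1-\kappa/|\mathcal X|)^n\ge1-1/200 .$$

By Cauchy–Schwarz, their total variation distance is at most $\sqrt{1-A^2}\le0.1$. Every forecast is wrong at $x$ for at least one of $\sigma,\sigma'$. The two probabilities of a wrong forecast at $x$ therefore sum to at least $0.9$.

Averaging over $x$ and $\sigma$ yields a $\sigma$ with $\mathbb E[\mathrm{err}_\sigma(p)]\ge0.45$. Since $\mathrm{err}_\sigma\le1$, it follows that $\Pr[\mathrm{err}_\sigma(p)>0.1]\ge0.35$. Now apply (4.1). □

**Encoding the signs.** In both constructions, $\mathcal X$ is a set of points at pairwise distance at least $4s$, with $s\le1/12$, inside

$$R=\{x\in\Delta_K:x_0,x_1\ge1/3\}.$$

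Define

$$\theta_\sigma(a)=\sum_{x\in\mathcal X}\sigma_x\min\big\{1,\ (2-\|a-x\|/s)_+\big\}.\tag{4.2}$$

At most one summand is nonzero at any point. Thus $|\theta_\sigma|\le1$, the function $\theta_\sigma$ is $(2/s)$-Lipschitz, and $\theta_\sigma=\sigma_x$ within distance $s$ of $x$. Moreover $\theta_\sigma(e_0)=0$, because $\|e_0-x\|\ge1/3>2s$ on $R$.

### 4.2 Proof of the $(1/\varepsilon)^{K-1}$ lower bound

**Hard distribution.** Let $s=80\varepsilon$. The set $R$ has dimension $K-1$, so we can take $|\mathcal X|\ge c_Ks^{-(K-1)}$. Let $P_x^+=e_1$ and $P_x^-=e_0$. The label at $x$ then satisfies $\tau(e_y)=\sigma_x$.

**Hard losses.** Define

$$\ell_\sigma(a,y)=\frac s8\big(\theta_\sigma(a)-\tau(e_y)\big)^2.\tag{4.3}$$

This loss takes values in $[0,s/2]$ and has Lipschitz constant at most $\frac s8\cdot4\cdot\frac2s=1$. It is nonnegative, and $h_{\rm id}$ has loss zero under $\mathcal D_\sigma$.

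Under a forecast $p$, the expected loss of $a$ is $\frac s8(\theta_\sigma(a)-\tau(p))^2$ plus a term independent of $a$. Suppose $p$ is wrong at $x$. Then the action $e_0$ strictly beats every action with $\sigma_x\theta_\sigma(a)>0$. So every best response has $\sigma_x\theta_\sigma(a)\le0$, and its true loss at $x$ is at least $s/8=10\varepsilon$.

This proves (4.1). Lemma 4.2 with $\kappa=1$ applies to all $n\le c_K\varepsilon^{-(K-1)}$.

### 4.3 Proof of the $(1/\varepsilon)^{(K+2)/2}$ lower bound

**Hard distribution.** Let $\beta=200\varepsilon$ and $s=2\sqrt\beta$. The slice $R\cap\{x_0=x_1\}$ has dimension $K-2$, so we can take $\mathcal X$ inside it with $|\mathcal X|\ge c_Ks^{-(K-2)}$. Let

$$P_x^\pm=x\pm\tfrac\beta2(e_1-e_0).$$

The affinity of this pair is

$$1-2x_0+2\sqrt{x_0^2-\beta^2/4}\ \ge\ 1-\frac{\beta^2}{2x_0}\ \ge\ 1-2\beta^2 .$$

**Hard losses.** Let $\bar a$ be $a$ with $a_0$ and $a_1$ both replaced by their mean. The map $a\mapsto\bar a$ is an orthogonal projection. Define

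$$5\,\ell_\sigma(a,y)=\|\bar a-\bar e_y\|^2+\tau(a)\big(\tau(e_y)-\beta\,\theta_\sigma(\bar a)\big)+\frac\beta2|\tau(a)|.\tag{4.4}$$

On $\Delta_K$, the right side has absolute value at most $3+2\beta<5$. Its Lipschitz constant is at most $2\sqrt2+\sqrt2+\beta(2/s+3)<5$. So $\ell_\sigma\in\mathcal L_{\rm Lip}$. Up to a term independent of $a$, the expectation of (4.4) under $y\sim p$ is

$$E_p(a)=\|\bar a-\bar p\|^2+\tau(a)\big(\tau(p)-\beta\,\theta_\sigma(\bar a)\big)+\frac\beta2|\tau(a)|.$$

*The identity is optimal.* Fix $x$, and let $p^*=P_x^{\sigma_x}$. Then $\bar p^*=x$, $\tau(p^*)=\beta\sigma_x$ and $E_{p^*}(x)=0$. For any action $a$,

$$E_{p^*}(a)\ge\begin{cases}s^2-2\beta=2\beta&\text{if }\|\bar a-x\|>s,\\[2pt] \frac\beta2|\tau(a)|&\text{if }\|\bar a-x\|\le s.\end{cases}\tag{4.5}$$

In the second case the middle term of $E_{p^*}$ vanishes, since $\theta_\sigma(\bar a)=\sigma_x$. In particular, no action beats $x$.

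*A wrong forecast is costly.* Let $p$ be wrong at $x$, and let $a$ be a best response to $p$. We claim that $E_{p^*}(a)\ge\beta/4$. By (4.5), we may assume $\|\bar a-x\|\le s$. Then

$$|\tau(p)-\beta\,\theta_\sigma(\bar a)|=|\tau(p)-\beta\sigma_x|\ge\beta>\beta/2 .$$

The actions with projection $\bar a$ form a segment, on which $\tau$ ranges over $[-2\bar a_0,2\bar a_0]$. By the last display, $E_p$ is strictly monotone along this segment. Its minimizer $a$ is therefore an endpoint, so

$$|\tau(a)|=2\bar a_0\ge2(1/3-s)\ge1/2 .$$

The claim now follows from (4.5).

**Completing the lower bound.** Under $\ell_\sigma$, a wrong forecast has excess loss at least $\beta/20=10\varepsilon$, and no forecast has negative excess loss. This proves (4.1). Lemma 4.2 with $\kappa=2\beta^2$ applies to all

$$n\le c_K\,s^{-(K-2)}\beta^{-2}=c_K'\,\varepsilon^{-(K+2)/2}.$$

Theorem 4.1 follows by using whichever of the two constructions has the larger exponent. Together with Theorem 3.2, this proves Theorem 1.2. □

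## A Sharper logarithmic factors

The factor $\log^3(2/\varepsilon)$ in Theorems 3.1 and 3.2 can be replaced by $\log(2/\varepsilon)$ for $K=2$, by $\log^2(2/\varepsilon)$ for $K=4$, and by $1$ otherwise. These are the factors obtained in [ROK26, Section 3.6].

First, by (3.6), the sum over scales in (3.5) is geometric unless $K=4$. For $K\ne4$ it is therefore at most $C_Kr^{1-\alpha/2}$, which saves two logarithms.

Second, for $K\ge3$ we have $\log M_u\le C_Km_u$, which saves one logarithm. To see this, count each entry of a sketch given its neighbors.

- For part (a), join net points at distance at most $2u$. This graph is connected because $\Delta_K$ is. Along a spanning tree, each rounded loss value has $O(1)$ possibilities given that of its parent. The root adds $O_K(\log(2/u))$ to $\log M_u$.
- For part (b), $T(s,z)$ is concave in $z$, as a partial supremum of a jointly concave function. Also $T(s,z)+\|z\|^2$ is convex in $z$, as a supremum of affine functions. So second differences along an axis-parallel line of $Z$ lie in $[-2ru/d,0]$. Each rounded height thus has $O(1)$ possibilities given the previous two. The first two entries of a line add $O_K(\log(2/(ru)))$, which is at most $C_K$ times the number of points on the line.
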